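\documentclass[10pt,a4paper,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{lemma}{Lemma}
\newcommand{\pin}{p^{in}}
\newcommand{\hpin}{\hat p^{in}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}

\title{What the interspike intervals of a neuron with inhibitory autapse reveal about its renewal input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the output of a neuron with a delayed inhibitory autapse reveals about its renewal input when the input, the neuronal model and the delay are all unknown. The neuron is non-adaptive, and an inhibitory impulse returns it to rest. We assume a bounded probability density function (PDF) of input interspike intervals (ISIs) and a positivity condition, which the standard models meet at every delay if that PDF is positive. For a feedback line holding one impulse, the joint distribution of two consecutive output ISIs determines the delay, the ISI PDF without feedback, and the input up to independent random deletion of impulses. The whole spike train determines nothing more. Among neurons with a threshold, which include the leaky integrate-and-fire and binding neurons, the input is determined uniquely. Three ISIs give the same conclusions for a line of any larger capacity. One ISI is not enough: we construct two neurons with threshold 3 and equal output ISI PDFs, one with Poisson and the other with non-Poisson input.
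\end{abstract}

\section{Introduction}

Fast-spiking inhibitory neurons of the cortex make synapses onto themselves, known as autapses \cite{Bacci,Deleuze}. A spike of such a neuron comes back after a delay and cancels the excitation collected in the meantime. The excitation is supplied by irregular spike trains, which are often not Poissonian \cite{Maimon} and which an extracellular recording of the neuron does not show.

Exact results for this system go from the input to the output. For Poisson stimulation, the probability density function (PDF) of output interspike intervals (ISIs) was found for the binding neuron in \cite{VK} and for a class of models in \cite{VS}. The ISI sequence was shown to be non-Markovian in \cite{KV}. Shchur and Vidybida \cite{SV} treated a general renewal input. They expressed the output ISI PDF $p(t)$ through the delay $\Delta$, the input ISI PDF $\pin(t)$, and the ISI PDF $p^0(t)$ of the neuron without feedback.

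In their formula, $\pin$ appears separately from $p^0$. This suggests a question: \emph{can the input be recovered from the output if the neuronal model is unknown?} Without the autapse it cannot, since the output is then a renewal process described by $p^0$ alone. For example, a perfect integrator with threshold 4 and Poisson input has the same output as one with threshold 2 and Erlang-2 input.

Input statistics are usually inferred from spikes within a chosen integrate-and-fire model \cite{Paninski,Vilela,Kim}. The closest model-free result we know is Vidybida's relation $p^0=\pin*p^{o\_if}$ \cite{V}, where $p^{o\_if}$ is the ISI PDF of the neuron with instantaneous excitatory feedback. It yields $\pin$ if the same neuron can be observed in two different circuits. In statistical physics, a reset that leaves the renewal clock running is called incomplete resetting \cite{Kusmierz,Bodrova}. First-passage statistics have also been inferred from processes with resetting \cite{Blumer} and, without a model, from gated observations \cite{Kumar}. The undisturbed first-passage distribution sought there corresponds to our $p^0$. Here we seek the hidden driving stream as well, and we observe one circuit in its stationary regime.

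We answer the question under the conditions of Sect.~\ref{methods}. For the one-impulse feedback line of \cite{SV}, two systems have the same output exactly when they have the same $\Delta$, the same $p^0$, and one input is a Bernoulli thinning of the other. These data are reconstructed explicitly from the distribution of two consecutive ISIs, see Sects.~\ref{general} and~\ref{pair}. Although the autapse acts only during the first $\Delta$ time units of an ISI, the reconstruction covers input intervals of every length. Lines holding several impulses are treated in Sect.~\ref{several}. In Sect.~\ref{threshold} we remove the thinning ambiguity for neurons with a threshold. Sect.~\ref{limits} shows that determinism alone does not remove it, and that $p(t)$ alone cannot even tell whether the input is Poisson. In Sect.~\ref{latency} we give a model-independent criterion for Poisson input and work out the Erlang-2 case.

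\section{Methods}\label{methods}

The input is a renewal stream of excitatory impulses with ISI PDF $\pin$. The neuron fires only when an input impulse arrives. Firing returns it to rest, where it stays until the next input impulse. Number the impulses received since the last return to rest, and let $X_n$, $n\ge2$, be the gap between impulses $n-1$ and $n$. If undisturbed, the neuron fires at impulse number $N$, where $2\le N<\infty$ almost surely. The event $\{N=n\}$ is determined by $X_2,\dots,X_n$ and by an internal noise, which is independent of the input and is drawn anew at each return to rest. The neuron is \emph{deterministic} if there is no such noise; these are the neurons of \cite{V,SV}.

The feedback line has a capacity $C\in\{1,2,\dots,\infty\}$, which we regard as known. A spike enters the line if the line holds fewer than $C$ impulses. It reaches the neuron $\Delta>0$ time units later, returns it to rest and disappears. The model of \cite{SV} has $C=1$. The \emph{content} of the line at the start of an ISI is the list $\bs=(s_1<\dots<s_k)$ of times-to-live of its impulses. A \emph{system} consists of an input, a neuron and a delay. Its stationary output ISIs are denoted $T_1,T_2,\dots$, and their PDF is $p(t)$.

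All functions of time vanish for $t<0$, and identities between densities hold almost everywhere (a.e.). We write $*$ for convolution, $\delta$ for the unit mass at $0$, $\hat u(z)=\int_0^\infty e^{-zt}u(t)\,dt$ for $z>0$, and $[u]_s$ for $u$ set to zero outside $[0,s]$. Let $q$ be the PDF of $X_2+\dots+X_N$, which is $p^{o\_if}$ of \cite{V}. Then $p^0=\pin*q$. The renewal densities of the input and of the output without feedback are
\begin{equation}\label{hdef}
h=\sum_{n\ge1}(\pin)^{*n},\qquad h^0=\sum_{n\ge1}(p^0)^{*n},\qquad\text{so that}\qquad \hpin=\frac{\hat h}{1+\hat h}.
\end{equation}
The \emph{$c$-thinning} of a stream, $0<c\le1$, keeps each impulse independently with probability $c$. It is a renewal stream with renewal density $ch$. Hence two inputs have proportional renewal densities exactly when one is a thinning of the other. See \cite{Yannaros} for the structure of such families.

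We assume throughout that $\pin$ is bounded. Then $p^0$ is continuous and $p^0(0)=0$. Let $\Delta-\sigma$ be the last zero of $p^0$ in $[0,\Delta]$. We call the system \emph{admissible} if
\begin{align}
&p^0(\Delta)>0\quad\text{and}\quad\int_0^\sigma\pin(t)\,dt>0 &&\text{in the case } C=1,\label{adm1}\\
&p^0>0\ \text{on }(0,\Delta]\quad\text{and}\quad\int_\Delta^\infty\pin(t)\,dt>0 &&\text{in the case } C\ge2.\label{adm2}
\end{align}
An admissible system has a unique stationary regime, see Appendix~\ref{stationary}.

The neuron has \emph{threshold} $N_0$ if, almost surely, $N\ge N_0$ and
\begin{equation}\label{thr}
N=N_0\quad\text{whenever}\quad X_2,\dots,X_{N_0}<\theta,
\end{equation}
for some $\theta$ with $\int_0^\theta\pin(t)\,dt>0$. Every deterministic neuron for which shortening the gaps cannot increase $N$ has a threshold. Indeed, let $N_0$ be the least value that $N$ takes with positive probability, and let $r$ be the left end of the support of $\pin$. Some gap vector with all entries above $r$ gives $N=N_0$, and its least entry serves as $\theta$. This covers the perfect integrator, the leaky integrate-and-fire neuron and the binding neuron.

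If the neuron has a threshold and $\pin>0$ on $(0,\infty)$, then $q$ has mass arbitrarily near $0$ and $p^0>0$ on $(0,\infty)$. Such a system is admissible for every $\Delta$ and $C$. If instead $\pin$ is positive exactly on $(r,\infty)$, condition (\ref{adm1}) reads $\Delta>(N_0+1)r$.

\section{Results}

\subsection{General expression for the conditional ISI PDF}\label{general}

Let $p_\bs$ be the PDF of an ISI $T$ that starts at time $0$ with content $\bs=(s_1,\dots,s_k)$. For the empty list put $p_\emptyset=p^0$. Write $s=s_k$. The last inhibitory impulse does not affect firing before $s$, so the PDF of $T$ on $[0,s]$ is
\begin{equation}\label{Fdef}
F=[\,p_{(s_1,\dots,s_{k-1})}\,]_s .
\end{equation}
Let $R$ be the density of the time of the first input impulse after $s$, on the event $T>s$. That impulse finds the neuron at rest, hence
\begin{equation}\label{FRq}
p_\bs=F+R*q .
\end{equation}

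To find $R$, we divide all input impulses after time $0$ into three groups and compute the mean density of each.
\begin{enumerate}
\item Impulses arriving no later than $\min(T,s)$. Call their density $W$. It vanishes beyond $s$, and $W\ge F$ because a triggering impulse is counted.
\item Impulses after $T$, on the event $T\le s$. The input starts anew at $T$, so their density is $F*h$.
\item Impulses after $s$, on the event $T>s$. The input starts anew at the first of them, so their density is $R+R*h$.
\end{enumerate}
The three densities add up to $h$. Restricting this identity to $[0,s]$ also gives $W$:
\begin{equation}\label{balance}
h=W+F*h+R+R*h,\qquad W=[\,h-F*h\,]_s .
\end{equation}
Thus $\hat R\,(1+\hat h)=(1-\hat F)\hat h-\hat W$. Since $\hat q=\hat p^0(1+\hat h)/\hat h$, Eq.~(\ref{FRq}) becomes
\begin{equation}\label{main}
1-\hat p_\bs=A\,(1-\hat F)+D\,\hat W,\qquad A=1-\hat p^0,\qquad D=\frac{\hat p^0}{\hat h}.
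\end{equation}
Here $D$ is the transform of $d=q-p^0$, so in the time domain
\begin{equation}\label{maintime}
p_\bs=p^0+F-F*p^0-d*W .
\end{equation}

For $k=1$ this is a rearrangement of the formula for $p(t|s)$ in \cite{SV}. In that case $F=[p^0]_s$ and $W=[w]_s$, where
\begin{equation}\label{wdef}
w=h-p^0*h,\qquad\text{equivalently}\qquad h=w+h^0*w .
\end{equation}
The function $w$ is the mean density of impulses $1,\dots,N$ for the neuron without feedback. In particular, $w\ge\pin$ and $h\ge w\ge p^0$.

Suppose now that $h$ is replaced by $ch$ while $p^0$ stays the same. Then $D$ is divided by $c$. If $F$ is unchanged, $W$ is multiplied by $c$, and the right-hand side of (\ref{main}) is unchanged. By induction on $k$, every $p_\bs$ is unchanged. The next content of the line is a function of $\Delta$, the present content and the ISI. Therefore:
\begin{equation}\label{invariance}
\text{admissible systems with equal $\Delta$, equal $p^0$ and proportional $h$ have the same stationary output.}
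\end{equation}
We show next that there is no other ambiguity.

\subsection{Reconstruction from two consecutive ISIs}\label{pair}

Let the system be admissible with $C=1$, and let the joint distribution of $(T_1,T_2)$ be given.

\emph{Step 1: the delay.} The PDF $p(t)$ jumps at $\Delta$, as observed in \cite{SV}, and is continuous elsewhere, see Appendix~\ref{stationary}. This determines $\Delta$.

\emph{Step 2: the initial segment of $p^0$.} The event $T_1>\Delta$ has positive probability. On it, the line is empty when the neuron fires, so the next ISI starts with content $(\Delta)$. The conditional PDF of $T_2$ is therefore $p_\Delta$, which equals $p^0$ on $[0,\Delta]$. This determines $\sigma$ and $[h^0]_\Delta$. It also determines the stationary distribution of the time-to-live, which by Appendix~\ref{stationary} is
\begin{equation}\label{fs}
f(s)=a\,\delta(\Delta-s)+a\,h^0(\Delta-s),\quad 0<s\le\Delta,\qquad a^{-1}=1+\int_0^\Delta h^0(t)\,dt .
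\end{equation}

\emph{Step 3: the conditional PDFs.} Fix $z>0$ and put $u(s)=\hat p_s(z)-\hat p_\Delta(z)$. By (\ref{main}), $u$ is bounded and continuous on $(0,\Delta]$. Let $j(t)$ be the density of the measure $\mathbb E[e^{-zT_2};\,T_1\in dt]$. If the first ISI starts with time-to-live $s$ and lasts $t<s$, which has density $p^0(t)$, the second starts with $s-t$. Otherwise the second starts with $\Delta$. Hence, for a.e.\ $t<\Delta$,
\[
j(t)-p(t)\,\hat p_\Delta(z)=p^0(t)\int_{(t,\Delta]}f(s)\,u(s-t)\,ds .
\]
Put $t=\Delta-y$ with $0<y<\sigma$, so that $p^0(t)>0$. With (\ref{fs}) we obtain
\[
\Phi(y):=\frac{j(\Delta-y)-p(\Delta-y)\,\hat p_\Delta(z)}{a\,p^0(\Delta-y)}=u(y)+(h^0*u)(y).
\]
The function $\Phi$ is known. Since $(\delta-p^0)*(\delta+h^0)=\delta$, it follows that
\begin{equation}\label{ps}
\hat p_s(z)=\hat p_\Delta(z)+\Phi(s)-(p^0*\Phi)(s)
\end{equation}
for a.e.\ $s\in(0,\sigma)$. By continuity, $\hat p_s(z)$ is known for all $s\in(0,\sigma]$ and all $z>0$.

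\emph{Step 4: the whole of $p^0$.} Letting $s\to0$ in (\ref{main}) gives
\begin{equation}\label{p0rec}
\hat p^0(z)=\lim_{s\to0}\hat p_s(z).
\end{equation}

\emph{Step 5: the input.} For $0<s\le\sigma$ we now know the quantity
\[
Y_s(z):=1-\hat p_s(z)-\bigl(1-\hat p^0(z)\bigr)\Bigl(1-\int_0^se^{-zt}p^0(t)\,dt\Bigr)=D(z)\int_0^se^{-zt}w(t)\,dt,
\]
where the equality is (\ref{main}). Fix $z_0>0$ and set $w_*(s)=e^{z_0s}\,\partial_sY_s(z_0)$. Then $w_*=c\,w$ on $(0,\sigma)$, with the unknown constant $c=D(z_0)>0$. Because $w\ge\pin$, condition (\ref{adm1}) gives $Y_\sigma(z)>0$. Since $D=\hat p^0/\hat h$, we arrive at
\begin{equation}\label{hrec}
c\,\hat h(z)=\frac{\hat p^0(z)}{Y_\sigma(z)}\int_0^\sigma e^{-zt}w_*(t)\,dt,\qquad z>0 .
\end{equation}
This determines $h$ on the whole half-line up to a constant factor. Together with (\ref{invariance}), we have proved the following.

\begin{theorem}\label{thm1}
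For two admissible systems with $C=1$, the following are equivalent:
\begin{enumerate}
\item[(i)] two consecutive stationary output ISIs have the same joint distribution in both;
\item[(ii)] the whole stationary ISI sequences have the same distribution;
\item[(iii)] the delays are equal, the PDFs $p^0$ are equal, and one input is a $c$-thinning of the other for some $c\in(0,1]$.
\end{enumerate}
\end{theorem}

\subsection{Feedback line holding several impulses}\label{several}

If $C\ge2$, a spike that follows a short ISI may itself enter the line, and the limit (\ref{p0rec}) is no longer observed. A different argument is needed. Consider two admissible systems with the same distribution of $(T_1,T_2,T_3)$, and mark the quantities of the second by a prime.

Step 1 applies unchanged, so the delays are equal. Given $T_1>\Delta$, the PDF of $T_2$ is $p_\Delta$. Given also $T_2=\Delta-s$ with $0<s<\Delta$, the PDF of $T_3$ is $p_{(s,\Delta)}$. Since $p_\Delta=p^0>0$ on $(0,\Delta)$, the two systems share $p_\Delta$, $[p^0]_\Delta$, and $p_{(s,\Delta)}$ for a.e.\ $s\in(0,\Delta)$.

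\emph{The renewal density on $[0,\Delta]$.} On this interval $p_{(s,\Delta)}=p_s$. In Eq.~(\ref{maintime}) for $p_s$, all terms except $d*[w]_s$ are thus common to both systems on $[0,\Delta]$. So $\int_0^sw(v)\,d(t-v)\,dv$ is common to both for a.e.\ $(s,t)\in(0,\Delta)^2$. Differentiation in $s$ gives
\[
w(s)\,d(x)=w'(s)\,d'(x)\qquad\text{for a.e. } s,x>0\text{ with }s+x<\Delta .
\]
Since $d'*h'=p^0>0$ on $(0,\Delta]$, the function $d'$ does not vanish a.e.\ on any interval $(0,\eta)$. Choosing a suitable $x<\eta$, we get $w'=c\,w$ on $(0,\Delta-\eta)$. As $w,w'\ge p^0>0$ there, $c$ is positive and does not depend on $\eta$. By (\ref{wdef}), $h'=c\,h$ on $[0,\Delta]$.

\emph{Extension to all times.} Take $s$ for which $p_{(s,\Delta)}$ is shared. Put $F_0=[p^0]_\Delta$, $F_1=[p_s]_\Delta$ and $W_i=[h-F_i*h]_\Delta$. The $F_i$ are common to both systems, and $W_i'=c\,W_i$. Apply (\ref{main}) to the contents $(\Delta)$ and $(s,\Delta)$ in both systems and subtract:
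\begin{equation}\label{linear}
(A-A')(1-\hat F_i)+(D-c\,D')\,\hat W_i=0,\qquad i=0,1 .
\end{equation}
We claim that the determinant of this linear system is not identically zero if $s$ is close to $\Delta$.

The function $J=F_0-F_1$ vanishes outside $[s,\Delta]$, and on $(s,\Delta)$ it equals $p^0-R*q$ by (\ref{FRq}). By the bound (\ref{Rbound}) of Appendix~\ref{stationary}, $R*q\le B\int_0^{\Delta-s}q(t)\,dt$ there, with $B$ independent of $s$. As $p^0(\Delta)>0$, we can choose $s$ so that $J>0$ on $(s,\Delta)$.

Since $W_1=W_0+[J*h]_\Delta$, the determinant $(1-\hat F_0)\hat W_1-(1-\hat F_1)\hat W_0$ is the transform of the compactly supported function
\[
Q=(\delta-F_0)*[J*h]_\Delta-J*W_0 .
\]
Now $W_0=(\delta-F_0)*h$ on $[0,\Delta]$, and $J=0$ on $[0,s)$. Hence $J*W_0=(\delta-F_0)*J*h$ on $[0,\Delta+s]$, and on that interval
\[
Q=-(\delta-F_0)*\bigl(J*h-[J*h]_\Delta\bigr).
\]
If $Q$ were zero, convolution with $\sum_{n\ge0}F_0^{*n}$ would give $J*h=0$ on $(\Delta,\Delta+s)$. This is impossible, because $J>0$ on $(s,\Delta)$ and $h>0$ on $(0,\Delta)$. The claim follows.

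The determinant is an entire function, so its zeros are isolated. By (\ref{linear}) and continuity, $A=A'$ and $D=c\,D'$ for all $z>0$. Thus the PDFs $p^0$ agree and $h'=c\,h$ on the whole half-line. With (\ref{invariance}), this proves:

\begin{theorem}\label{thm2}
For admissible systems of a given capacity $2\le C\le\infty$, Theorem~\ref{thm1} holds with three consecutive ISIs in place of two.
\end{theorem}

\subsection{Complete recovery for neurons with a threshold}\label{threshold}

Suppose that the neuron has a threshold $N_0$, whose value is unknown. From $N\ge N_0$ and (\ref{thr}),
\[
\hpin(z)\Bigl(\int_0^\theta e^{-zt}\pin(t)\,dt\Bigr)^{N_0-1}\le\hat p^0(z)\le\hpin(z)^{N_0}.
\]
The input PDF has positive mass on $(0,\theta_1)$ for some $\theta_1<\theta$, while the part of $\hpin(z)$ coming from $t>\theta$ is at most $e^{-z\theta}$. So the ratio of the two bounds tends to $1$ as $z\to\infty$. Also $\hat h\to0$ and $\hat h/\hpin\to1$. Consequently $\hat p^0/\hat h^{N_0}\to1$. If $h_*=c\,h$ is any multiple of $h$, for instance the one in (\ref{hrec}), then
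\begin{equation}\label{crec}
N_0=\lim_{z\to\infty}\frac{\ln\hat p^0(z)}{\ln\hat h_*(z)},\qquad
c=\lim_{z\to\infty}\frac{\hat h_*(z)}{\hat p^0(z)^{1/N_0}},\qquad
\hpin=\frac{\hat h_*}{c+\hat h_*}.
\end{equation}
Combining this with Theorems~\ref{thm1} and~\ref{thm2} gives:

\begin{theorem}\label{thm3}
Among admissible systems of a given capacity whose neuron has a threshold, the distribution of two consecutive output ISIs (three if $C\ge2$) uniquely determines the input PDF $\pin$, the threshold $N_0$, the delay $\Delta$ and the PDF $p^0$.
\end{theorem}

\subsection{Two limits to the reconstruction}\label{limits}

We use the following fact, proved in Appendix~\ref{realize}.

\begin{lemma}
Let $q$ be a PDF and let $G\ge0$ be locally integrable, with
\begin{equation}\label{Geq}
q+G=\pin*\pin+G*\pin .
\end{equation}
Then there is a deterministic neuron with $N\ge3$ for which, under the input $\pin$, the sum $X_2+\dots+X_N$ has PDF $q$. If $\pin>0$ and $G=0$ near $0$, the neuron can be chosen to have threshold $3$.
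\end{lemma}

\begin{theorem}\label{thm4}
Fix any delay $\Delta$ and capacity $C$.
\begin{enumerate}
\item[(a)] Let $\pin$ be bounded and positive, and let $0<c<1$. Drive a neuron with threshold $N_0\ge3$ by the $c$-thinning of this input. Then some deterministic neuron driven by the unthinned input has the same stationary output.
\item[(b)] For every Poisson input, there is a deterministic neuron with threshold $3$ whose output ISI PDF $p(t)$ equals that of the perfect integrator with threshold $3$ driven by a certain non-Poisson renewal input.
\end{enumerate}
All these systems are admissible.
\end{theorem}

\begin{proof}
(a) Place the given neuron behind a synapse that transmits each impulse with probability $c$. The result is a neuron with internal noise, driven by $\pin$, with the same $p^0$ and with $N\ge3$. Let $G$ be the mean density of its times $X_2+\dots+X_n$ with $3\le n<N$. Both sides of (\ref{Geq}) then equal the mean density of these times with $3\le n\le N$. The Lemma gives a deterministic neuron with the same $q$, hence the same $p^0$. Both input PDFs are bounded and positive, and $p^0>0$, so both systems are admissible. Now apply (\ref{invariance}).

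(b) Let $\varphi(t)=\lambda e^{-\lambda t}$. Consider all admissible systems with $\pin=\varphi$ and $q=\varphi*\varphi$ on $[0,\Delta]$. By (\ref{Fdef}), (\ref{balance}), (\ref{maintime}) and induction, they have the same $F$, $W$ and $[p_\bs]_\Delta$ for every content $\bs$. Every ISI longer than $\Delta$ leads to the content $(\Delta)$, so they also have the same stationary distribution of contents. Denote averages over it by a bar. Eqs.~(\ref{FRq}) and (\ref{balance}) give
\begin{equation}\label{avg}
\hat p=\hat{\bar F}+\hat q\,\Bigl\{1-\hat{\bar F}-(1-\hpin)\,\hat V\Bigr\},\qquad V=\delta+\bar W-\bar F .
\end{equation}
Here $V$ is a finite non-negative measure on $[0,\Delta]$, common to all these systems, and the braces contain the transform of $\bar R$. For $\pin=\varphi$, lack of memory gives $\bar R=\rho*\varphi$. The nonzero finite measure $\rho$ on $[0,\Delta]$ is the distribution of $s_k$ on the event $T>s_k$.

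Let $\nu$ and $\kappa$ be the measures $V$ and $\rho$ shifted to the right by $\Delta$, and let $\psi=\kappa*\varphi$. Put $M=\int e^{\lambda t}(\nu+\kappa)(dt)$, so that $\psi\le M\varphi$ and $\nu*\varphi\le M\varphi$. With $\varepsilon=1/(2M)$, define
\[
b=\varphi-\varepsilon\,(\delta-\varphi)*\psi,\qquad q_1=b*b-\varepsilon\,(\delta-\varphi)*\nu*b*b .
\]
Both functions have integral $1$. For $b_+=\varphi+\varepsilon\,\varphi*\psi$ we have $b_+/2\le b\le b_+$, so $b$ is a bounded positive PDF. Further, $\nu*b\le\nu*b_+\le Mb_+\le2Mb$. Hence $\varepsilon\,\nu*b*b\le b*b$, and $q_1$ is a PDF too. On $[0,\Delta]$ we have $b=\varphi$ and $q_1=b*b=\varphi*\varphi$. Since $\psi\ne0$, the PDF $b$ differs from $\varphi$, and so it is not exponential.

The function
\[
G=\varepsilon\,\psi*(\varphi+b)+\varepsilon\,\nu*b*b
\]
is non-negative and vanishes on $[0,\Delta]$. It satisfies
$(1-\hat\varphi)\hat G=(\hat\varphi^2-\hat b^2)+(\hat b^2-\hat q_1)$,
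which is (\ref{Geq}) for the input $\varphi$ and the PDF $q_1$. By the Lemma, a deterministic neuron with threshold 3 realizes the pair $(\pin,q)=(\varphi,q_1)$. The perfect integrator with threshold 3 realizes the pair $(b,b*b)$. Both systems have a threshold and a bounded positive input PDF, so they are admissible and (\ref{avg}) applies to them.

For the first system the braces in (\ref{avg}) equal $\hat\rho\hat\varphi$. For the second, we use $1-\hat b=(1-\hat\varphi)(1+\varepsilon\hat\psi)$ and $\hat\psi\hat V=\hat\rho\hat\varphi\hat\nu$, and find that they equal $\hat\rho\hat\varphi\,\bigl(1-\varepsilon(1-\hat\varphi)\hat\nu\bigr)$. In both cases $\hat p=\hat{\bar F}+\hat q_1\hat\rho\hat\varphi$.
\end{proof}

By Theorem~\ref{thm3}, the two systems in (b) are told apart by the dependence between neighbouring ISIs.

\subsection{Model-independent latency formulas for Poisson and Erlang-2 input}\label{latency}

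Let the system be admissible with $C=1$. Once $\Delta$ is known and one ISI longer than $\Delta$ has occurred, all later times-to-live can be computed from the spike times. One can then observe the \emph{latency} $L$ from the arrival of an inhibitory impulse to the next output spike.

Let $\ell_s$ be the PDF of the next latency, given that an ISI starts at time $0$ with time-to-live $s$. Any number of spikes may occur before $s$. They do not enter the line, and the neuron is at rest at time $s$ in any case. Hence $\ell_s=\gamma_s*q$, where $\gamma_s$ is the PDF of the wait from $s$ to the next input impulse. Since $h(s+\cdot)=\gamma_s+\gamma_s*h$, we obtain
\begin{equation}\label{lat}
\frac{\hat\ell_s(z)}{\hat p^0(z)}=\frac{\int_0^\infty e^{-zt}\,h(s+t)\,dt}{\int_0^\infty e^{-zt}\,h(t)\,dt}.
\end{equation}
The right-hand side does not involve the neuron.

For Poisson input, $h$ is constant and $\ell_s=p^0$. Conversely, suppose that $\ell_s$ is the same for all $s\in(0,\sigma)$, an interval on which $f>0$. Letting $s\to0$ in (\ref{lat}) shows that $\ell_s=p^0$. Then $h(s+\cdot)=h$ for all these $s$, so $h$ is constant.

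\begin{corollary}
In an admissible system with $C=1$, the input is Poisson if and only if the latency PDF $\ell_s$ does not depend on $s\in(0,\sigma)$.
\end{corollary}

Suppose that $\pin$ and $p^0$ have finite means $\mu$ and $\mu^0$. By Wald's identity, the first input impulse after $s$ comes at mean time $\mu\,(1+\int_0^sh(t)\,dt)$. The mean of $q$ is $\mu^0-\mu$. Therefore
\begin{equation}\label{meanlat}
\mathbb E[L\,|\,s]=\mu^0+\int_0^s\bigl(\mu\,h(t)-1\bigr)\,dt .
\end{equation}
The function $\mu h$ is the autocorrelogram of the input, normalized by its rate. At lag $s<\sigma$, it equals one plus the slope of the mean latency.

For the Erlang-2 input $\pin(t)=\lambda^2te^{-\lambda t}$ considered in \cite{SV}, $h(t)=\frac\lambda2(1-e^{-2\lambda t})$. Eqs.~(\ref{lat}) and (\ref{meanlat}) give, whatever the neuronal model,
\[
\ell_s(t)=p^0(t)+\frac{1-e^{-2\lambda s}}{2\lambda}\,\frac{dp^0}{dt}(t),\qquad
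\mathbb E[L\,|\,s]=\mu^0-\frac{1-e^{-2\lambda s}}{2\lambda}.
\]
This separates the two perfect integrators mentioned in the Introduction. With threshold 4 and Poisson input of rate $\lambda$, the mean latency is $4/\lambda$ for every $s$. With threshold 2 and Erlang-2 input, it is $(7+e^{-2\lambda s})/(2\lambda)$.

\section{Discussion}

An output spike restarts both the neuron and its input, whereas an inhibitory impulse restarts only the neuron. The time between these two events varies and can be read from the spike train. The autapse thus probes the input at a range of known lags after a renewal, which is why the input can be separated from the neuron. The remaining ambiguity has a physical meaning: the output does not show whether an impulse was absent from the stream or was lost at an unreliable synapse.

Some condition relating the delay to the input is necessary. If no input ISI is shorter than $\Delta$, inhibition always finds the neuron at rest and the output is that of the neuron without feedback. We do not claim that (\ref{adm1}) and (\ref{adm2}) are the weakest possible conditions. The proofs also rely on the input being renewal and on the reset being complete.

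Our results concern exact distributions, which a single infinite recording determines almost surely. The reconstruction involves a derivative, limits and a Laplace inversion, and we have not estimated its error for finite recordings. The neurons supplied by the Lemma are artificial, so Theorem~\ref{thm4}(b) leaves open whether $p(t)$ suffices within one family, such as the leaky integrate-and-fire neurons. We also do not know whether two ISIs suffice when $C\ge2$.

\appendix

\section{The stationary regime and the jump of $p(t)$}\label{stationary}

The contents of the line at the starts of successive ISIs form a Markov chain. We use a standard fact \cite[Chs.~10, 17]{MT}. Suppose that a chain reaches a certain state almost surely from every state, and that the mean return time to that state is finite. Then the chain has a unique invariant probability, equal to the normalized mean occupation measure of one excursion, and time averages of bounded functions converge almost surely to their stationary means.

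We apply this to the state $(\Delta)$ of an admissible system. For $C\ge2$, it is reached in one step from any state with probability at least $\int_\Delta^\infty\pin(t)\,dt>0$. For $C=1$, the time-to-live decreases by independent steps with PDF $p^0$ as long as it stays positive, and then returns to $\Delta$. Starting from $s$, this takes $1+\int_0^sh^0(t)\,dt<\infty$ steps on average. The occupation measure of an excursion is $\delta(\Delta-s)+h^0(\Delta-s)$, which gives (\ref{fs}). This is the distribution found in \cite{SV}; the contraction condition used there is not needed for our purpose.

In both cases the state $(\Delta)$ has a stationary probability $a>0$. Since $p^0$ is continuous and $p^0(\Delta)>0$, we get $\mathbb P(T_1>\Delta)\ge a\int_\Delta^\infty p^0(t)\,dt>0$.

We turn to the continuity of $p$. The function $R$ of Sect.~\ref{general} is at most the PDF of the time of the first input impulse after $s$. Thus
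\begin{equation}\label{Rbound}
R(t)\le\pin(t)+\int_0^sh(v)\,\pin(t-v)\,dv\le B:=\Bigl(1+\int_0^\Delta h(v)\,dv\Bigr)\sup\pin .
\end{equation}
So $R*q$ is continuous, is at most $B$, and vanishes for $t\le s$. By (\ref{Fdef}), (\ref{FRq}) and induction, $p_\bs\le B$, and $p_\bs$ is continuous apart from possible downward jumps at the points $s_i$.

A time-to-live other than $\Delta$ equals $\Delta$ minus the distance between two distinct input impulses. In an excursion there are countably many such distances, and each has a density. Hence a fixed $t\ne\Delta$ belongs to $\bs$ with stationary probability zero. By dominated convergence, the average $p$ of the $p_\bs$ is continuous at every $t\ne\Delta$. At $\Delta$ it has a downward jump of size at least $a\,p^0(\Delta)>0$.

\section{A deterministic neuron with a prescribed PDF $q$}\label{realize}

Here we prove the Lemma. The proof adapts two classical ideas: constructing a stopping rule from an occupation measure \cite{Rost}, and replacing randomization by a continuously distributed observation \cite{DWW}.

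Put $S_n=X_2+\dots+X_n$. The conditional distribution function $\Psi(x\,|\,y)$ of $X_2$ given $S_3=y$ is continuous in $x$. So $\xi=\Psi(X_2\,|\,S_3)$ is uniform on $[0,1]$ and independent of $(S_n)_{n\ge3}$. Splitting the binary digits of $\xi$ into infinitely many sequences gives independent uniform variables $\xi_3,\xi_4,\dots$, all of which are functions of $X_2$ and $X_3$.

Let $\alpha=q/(q+G)$, with $\alpha=1$ where the denominator vanishes. The neuron fires at the first $n\ge3$ for which $\xi_n\le\alpha(S_n)$. This rule is deterministic.

Let $\beta\le h$ be the mean density of the times $S_n$ with $3\le n\le N$. The third impulse is always reached, and each later one is reached if the preceding one does not trigger the neuron. Hence
\[
\beta=\pin*\pin+\bigl((1-\alpha)\beta\bigr)*\pin .
\]
By (\ref{Geq}), $q+G$ solves the same equation. The difference $\zeta$ of the two solutions is locally integrable and satisfies $|\zeta|\le(\pin)^{*n}*|\zeta|$ for every $n$. The mass of $(\pin)^{*n}$ on any bounded interval tends to zero, so $\zeta=0$. The density of $S_N$ is therefore $\alpha\beta=q$, and $N<\infty$ almost surely because $q$ has integral $1$.

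If $G=0$ on $[0,2\theta]$, then $\alpha=1$ there, and the neuron fires at the third impulse whenever $X_2,X_3<\theta$. For $\pin>0$ this is condition (\ref{thr}) with $N_0=3$. \qed

\end{document}
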